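\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\FW}{\mathfrak W}
\newcommand{\w}{\mathfrak w}
\newcommand{\T}{\mathfrak T}
\newcommand{\R}{\mathbb R}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{A short proof of the normality criterion\\ for avoiding infimum gaps in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Palladino and Rampazzo concerns a control system on a manifold, of class $C^1$ in the state, whose original controls are \emph{abundant} in a larger family. It says that an infimum gap can occur only at an abnormal extremal, whichever Quasi Differential Quotient (QDQ) cone is used to approximate the target. We give a short, self-contained proof. If no covector is an abnormal multiplier, we assign to each covector a mixture of the variations that disqualify it, and one application of Brouwer's theorem yields feasible original controls. No open mapping theorem, separation theorem or needle variation is used. The statement needs two specifications, and we show by examples that it is false without them. Abundance and gap must refer to the same distance: we treat both the uniform and the end-point distance. Moreover, the null set in the maximum condition may depend on the competing control; it does not when the space of control values is separable.
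\end{abstract}

\section{Introduction}

A minimum problem with no solution is often replaced by a problem with a larger domain. The replacement is informative when the new minimizers can be approached by admissible elements of the old domain. In Optimal Control a final constraint can prevent this, since the original trajectories near an extended minimizer may all miss the target. The value then drops in passing to the extension, and one speaks of an \emph{infimum gap}.

To fix ideas, take a system
\[
(E)\qquad \frac{dy}{ds}=f(s,y,w(s)),\qquad y(0)=\bar y,\qquad s\in[0,S],
\]
on a manifold $\M$, with solutions $y[w]$, a target $\T\subset\M$ and a cost $h$. Two families of controls $\V\subset\W$ give rise to the original problem
\[
(P)_\V\qquad \text{minimize } h(y[v](S))\quad\text{over } v\in\V \text{ with } y[v](S)\in\T,
\]
and to the extended problem $(P)_\W$, defined in the same way.

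The link between gaps and abnormal multipliers goes back to Warga \cite{W1,W2}, who introduced \emph{abundant} sets of controls. Kaskosz \cite{K} carried this notion over to generalized control systems. Relaxation and impulsive extensions were later studied in \cite{PV,MRV}, and state constraints in \cite{FM}. For a general extension on a manifold, the main result of Palladino and Rampazzo \cite[Theorem 5.1, Corollaries 5.1 and 5.2]{PR} is the following criterion.\footnote{Numbered references to \cite{PR}, and all comments on its wording, concern the arXiv version of September 2019.}

\medskip
\noindent{\bf (A)} \emph{If $\V$ is abundant in $\W$, a feasible extended process with an infimum gap is an abnormal extremal with respect to every QDQ approximating cone to the target.}
\medskip

Their proof shows that cones of needle variations, built at Scorza-Dragoni points, approximate the original reachable set. Strong transversality to the target cone is then excluded by a theorem of Sussmann. The remaining case, that of complementary subspaces, requires a new open mapping theorem based on Kakutani's theorem. Finally, the maximum condition is assembled through Lusin's theorem, density points and two finite intersection arguments. The recent higher-order results \cite{MPR1,MPR2} also rely on set separation. This suggests a question.

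\medskip
\noindent{\bf Q.} \emph{Can one pass directly from the absence of abnormal multipliers to feasible original controls?}
\medskip

One can. Suppose that every unit covector $\xi$ fails to be a multiplier. Then $\xi\cdot p>0$ for some vector $p$ which is the difference of a variation of the end-point and a vector of the target cone. By compactness, finitely many vectors $p_1,\dots,p_N$ suffice. The field
\[
\xi\longmapsto\sum_{i=1}^N(\xi\cdot p_i)^+\,p_i
\]
points strictly outward on the unit sphere, so every continuous field close to it vanishes somewhere in the ball. Abundance provides such a field which is, up to a factor, the difference between an original end-point and a point of the target. Its zero gives a feasible original control. The only analysis needed is the differentiation of an ordinary differential equation with respect to a parameter (Lemma \ref{var}).

The ingredients are classical. Varying a control by convex combinations of vector fields is the method of Gamkrelidze \cite{G} and Warga \cite{W1}, and the coupling of abundance with a fixed point theorem is Warga's. Lemma \ref{acute} is the familiar acute angle form of Brouwer's theorem. Gluing finitely many choices with continuous weights before applying that theorem is a standard device, used for instance by Browder \cite{B}. A recent argument close to ours is that of Avakov and Magaril-Il'yaev \cite{AM}, for ordinary controls in Euclidean space and $C^1$ end-point constraints. It also uses convex combinations, followed by an inverse function lemma, convex separation and a finite intersection argument. What we add is the use of the explicit field above, which replaces these three steps and lets a QDQ cone enter through its bare definition.

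We prove {\bf (A)} in the setting of \cite{PR} (Theorem \ref{main}), and recover the geometric principle and the no-gap condition of that paper (Corollaries \ref{geom} and \ref{nogap}). On two points the printed statement is false if read literally, and we correct it.
\begin{itemize}
\item The introduction of \cite{PR} describes abundance as uniform approximation of trajectories, whereas its Definition 4.1 constrains only the end-points. We prove that uniform abundance gives {\bf (A)} for gaps localized around the trajectory. We also prove that end-point abundance gives {\bf (A)} for gaps localized around the end-point, which include global gaps. End-point abundance does not suffice for gaps of the first kind (Appendix \ref{ex1}).
\item For an arbitrary metric space of control values, the maximum condition holds off a null set that depends on the competing control. The proof in \cite[\S6.2.2]{PR} also ends with null sets of this kind. A single null set exists when the space is separable, but not in general (Appendix \ref{ex2}).
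\end{itemize}

\subsection{Basic notions and notation}

Throughout, $\M$ is a Riemannian manifold of class $C^2$ and dimension $n\ge1$, with distance $d$. A chart is \emph{centered at $z$} if it sends $z$ to $0$. It identifies $T_z\M$ and $T_z^*\M$ with $\R^n$, and points near $z$ with their coordinates. A dot denotes duality or the action of a linear map. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, and $t^+:=\max\{t,0\}$. Cones contain $0$ and need not be closed. The \emph{polar} of a cone $C$ is $C^\perp:=\{\xi:\ \xi\cdot c\le0\ \ \forall c\in C\}$.

\section{Approximating cones and zeros of maps}

\subsection{QDQ approximating cones}

\begin{definition}\label{qdq}
A cone $C\subset T_z\M$ is a \emph{QDQ approximating cone} to a set $\T$ at $z\in\T$ if the following holds in a chart centered at $z$. One has $C=L\cdot K$ for a convex cone $K\subset\R^m$ and a linear map $L:\R^m\to\R^n$. Moreover, for all small $\delta>0$ there is a continuous map $(L_\delta,e_\delta):K\cap B_\delta\to Lin(\R^m,\R^n)\times\R^n$ such that
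\[
|L_\delta(x)-L|\le\rho(\delta),\qquad |e_\delta(x)|\le\delta\rho(\delta),\qquad
q_\delta(x):=L_\delta(x)\cdot x+e_\delta(x)\in\T,
\]
where $\rho(\delta)\to0$ as $\delta\to0$.
\end{definition}

This is \cite[Definitions 2.3--2.5]{PR}, written without the auxiliary set-valued map into $\T$. We shall use only that
\begin{equation}\label{q}
q_\delta:K\cap B_\delta\to\T\ \text{ is continuous},\qquad
\sup_{x\in K\cap B_\delta}|q_\delta(x)-L\cdot x|=o(\delta).
\end{equation}

\subsection{Outward fields}

\begin{lma}[see e.g.\ {\cite[\S9.1]{E}}]\label{acute}
If $\Phi:B_1\subset\R^n\to\R^n$ is continuous and $\xi\cdot\Phi(\xi)>0$ whenever $|\xi|=1$, then $\Phi$ has a zero.
\end{lma}

\begin{proof}
Otherwise $-\Phi/|\Phi|$ maps $B_1$ continuously into itself, so it has a fixed point $\xi$ by Brouwer's theorem. Then $|\xi|=1$ and $\xi\cdot\Phi(\xi)=-|\Phi(\xi)|<0$.
\end{proof}

\section{Gaps}

\subsection{Original and extended controls}

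Let $\FW$ be a metric space. The \emph{extended} controls form the family $\W:=L^1([0,S],\FW)$. As usual, its elements are a.e.\ limits of simple functions and have integrable distance from a point of $\FW$. The \emph{original} controls form a subset $\V\subset\W$, and the \emph{target} is a closed set $\T\subset\M$. The following assumption, taken from \cite{PR}, is always in force.

\medskip
\noindent{\bf Hypothesis (SH).} The vector field $f(s,y,\w)\in T_y\M$ is measurable in $s$, continuous in $(y,\w)$ and of class $C^1$ in $y$. For some $c\in L^1([0,S],\R)$ and a.e.\ $s$, both $f$ and its derivative in $y$ are bounded by $c(s)$ on $\M\times\FW$.
\medskip

As in \cite{PR}, the solutions of $(E)$ and of \eqref{mix} below are understood to exist on $[0,S]$; this is automatic if $\M$ is complete. For $w\in\W$, the pair $(y[w],w)$ is an \emph{extended process}. The process and its control are \emph{feasible} if $y[w](S)\in\T$.

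\subsection{Infimum gaps}

Let $J$ be either $[0,S]$ or $\{S\}$. For two trajectories put
\[
d_J(y_1,y_2):=\max_{s\in J}d(y_1(s),y_2(s)).
\]

\begin{definition}\label{gap}
A feasible extended process $(\hat y,\hat w)$ has a \emph{$J$-gap} if, for some $r>0$, no feasible $v\in\V$ satisfies $d_J(y[v],\hat y)<r$.
\end{definition}

For any cost $h$ continuous at $\hat y(S)$, this is equivalent to the existence of $r>0$ with
\begin{equation}\label{ineq}
h(\hat y(S))<\inf\big\{h(y[v](S)):\ v\in\V\text{ feasible},\ d_J(y[v],\hat y)<r\big\}.
\end{equation}
Indeed, a $J$-gap makes the infimum $+\infty$ for small $r$. If there is no $J$-gap, there are feasible $v_k\in\V$ with $d_J(y[v_k],\hat y)\to0$, and their costs tend to $h(\hat y(S))$.

Thus a process satisfying the infimum gap condition of \cite[Definition 3.2]{PR} has a $[0,S]$-gap. A feasible extended process whose cost is below the infimum of $(P)_\V$ has an $\{S\}$-gap.

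\section{Abundance}

Let $\Gamma_N:=\{\gamma\in\R^N:\ \gamma^i\ge0,\ \sum_i\gamma^i\le1\}$. Given $w_0,\dots,w_N\in\W$ and $\gamma\in\Gamma_N$, let $y_\gamma$ be the solution of
\begin{equation}\label{mix}
\frac{dy}{ds}=f(s,y,w_0(s))+\sum_{i=1}^N\gamma^i\big(f(s,y,w_i(s))-f(s,y,w_0(s))\big),\qquad y(0)=\bar y.
\end{equation}

\begin{definition}\label{abund}
The family $\V$ is \emph{$J$-abundant} in $\W$ if, for all $N\ge1$, $w_0,\dots,w_N\in\W$ and $\eta>0$, there is a map $\theta:\Gamma_N\to\V$ such that $\gamma\mapsto y[\theta(\gamma)](S)$ is continuous and
\[
d_J\big(y[\theta(\gamma)],y_\gamma\big)<\eta\qquad\forall\gamma\in\Gamma_N.
\]
\end{definition}

Definition 4.1 of \cite{PR} has $J=\{S\}$ and asks that $\theta$ be continuous for the uniform distance between trajectories. That implies the continuity required here.

\subsection{Linearizing the mixed system}

Fix an extended process $(\hat y,\hat w)$. For $w\in\W$ set
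\[
\hat f(s,y):=f(s,y,\hat w(s)),\qquad b_w(s,y):=f(s,y,w(s))-\hat f(s,y).
\]
Let $M(S,s):T_{\hat y(s)}\M\to T_{\hat y(S)}\M$ be the transition map of the variational equation along $\hat y$. In coordinates this equation reads $\dot z=A(s)\cdot z$, with $A(s):=\frac{\partial\hat f}{\partial y}(s,\hat y(s))$. For $\xi\in T^*_{\hat y(S)}\M$, the path $\lambda_\xi(s):=\xi\cdot M(S,s)$ solves $\dot\lambda=-\lambda\cdot A$, $\lambda(S)=\xi$. We define
\[
\Delta(w):=\int_0^S M(S,s)\cdot b_w(s,\hat y(s))\,ds\ \in T_{\hat y(S)}\M,
\]
so that $\Delta(\hat w)=0$ and
\begin{equation}\label{dual}
\xi\cdot\Delta(w)=\int_0^S\lambda_\xi(s)\cdot b_w(s,\hat y(s))\,ds.
\end{equation}
The next lemma is the usual differentiability with respect to parameters. We include the proof because the state ranges on a manifold.

\begin{lma}\label{var}
Let $w_0=\hat w$ and $w_1,\dots,w_N\in\W$. As $\gamma\to0$ in $\Gamma_N$, one has $d_{[0,S]}(y_\gamma,\hat y)=O(|\gamma|)$ and, in any chart centered at $\hat y(S)$,
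\[
y_\gamma(S)=\sum_{i=1}^N\gamma^i\Delta(w_i)+o(|\gamma|).
\]
\end{lma}

\begin{proof}
Divide $[0,S]$ into finitely many closed intervals, each mapped by $\hat y$ into the domain of a chart. On one such interval, use these coordinates and put $u:=y_\gamma-\hat y$. On a compact tube around $\hat y$, both $f$ and $\partial f/\partial y$ are bounded by an integrable function $k(s)$. As long as $y_\gamma$ stays in the tube,
\[
|\dot u|\le k\,|u|+2k\sum_i\gamma^i.
\]
Suppose that $u=O(|\gamma|)$ at the left end of the interval. By Gronwall's inequality, for small $\gamma$ the trajectory stays in the tube and $u=O(|\gamma|)$ uniformly on the interval. Since $u(0)=0$, and coordinate distances are locally equivalent to $d$, induction on the intervals gives the first assertion.

Now fix $\xi$. On each interval, a.e.,
\begin{equation}\label{pair}
\frac{d}{ds}(\lambda_\xi\cdot u)=\sum_i\gamma^i\,\lambda_\xi\cdot b_{w_i}(s,\hat y)+\lambda_\xi\cdot R_\gamma,
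\end{equation}
where
\[
R_\gamma:=\big[\hat f(s,y_\gamma)-\hat f(s,\hat y)-A\cdot u\big]
+\sum_i\gamma^i\big[b_{w_i}(s,y_\gamma)-b_{w_i}(s,\hat y)\big].
\]
Since $u=O(|\gamma|)$, the quotient $|R_\gamma(s)|/|\gamma|$ tends to $0$ for a.e.\ $s$ and is bounded by a constant multiple of $k(s)$. By dominated convergence, $\int|R_\gamma|\,ds=o(|\gamma|)$.

A change of chart $\varphi$ replaces $u$ by $D\varphi\cdot u+o(|u|)$ and $\lambda_\xi$ by $\lambda_\xi\cdot(D\varphi)^{-1}$. So, at a division point or at $S$, it alters $\lambda_\xi\cdot u$ by $o(|\gamma|)$. Integrating \eqref{pair}, summing over the intervals and using \eqref{dual}, we get
\[
\xi\cdot y_\gamma(S)=\sum_i\gamma^i\,\xi\cdot\Delta(w_i)+o(|\gamma|).
\]
It remains to let $\xi$ run through a basis.
\end{proof}

\section{The main result}

In this section $(\hat y,\hat w)$ is a feasible extended process, $C$ is any QDQ approximating cone to $\T$ at $\hat y(S)$, and $J$ is either $[0,S]$ or $\{S\}$.

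\begin{definition}[Abnormal extremal]\label{abn}
The process $(\hat y,\hat w)$ is an \emph{abnormal extremal} with respect to $C$ if $\hat y$ has a lift $(\hat y,\lambda)\in W^{1,1}([0,S];T^*\M)$ such that
\begin{itemize}
\item[(i)] $\dfrac{d\lambda}{ds}=-\lambda\cdot\dfrac{\partial f}{\partial y}(s,\hat y(s),\hat w(s))$ a.e.;
\item[(ii)] for every $w\in\W$, \ $\lambda(s)\cdot f(s,\hat y(s),w(s))\le\lambda(s)\cdot f(s,\hat y(s),\hat w(s))$ a.e.;
\item[(iii)] $\lambda(S)\in-C^\perp$;
\item[(iv)] $\lambda\ne0$.
\end{itemize}
\end{definition}

\begin{thm}[\textsc{Normality no-gap criterion}]\label{main}
Assume {\rm(SH)} and let $\V$ be $J$-abundant in $\W$. If $(\hat y,\hat w)$ has a $J$-gap, then it is an abnormal extremal with respect to $C$. If $\FW$ is separable, condition {\rm(ii)} is equivalent to
\begin{equation}\label{max}
\max_{\w\in\FW}\lambda(s)\cdot f(s,\hat y(s),\w)=\lambda(s)\cdot f(s,\hat y(s),\hat w(s))\qquad\text{for a.e. }s.
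\end{equation}
\end{thm}

To state the geometric form of the criterion, identify $\w\in\FW$ with a constant control. Call $M(S,t)\cdot b_\w(t,\hat y(t))$ a \emph{needle vector} if $t$ is a left or right Lebesgue point of $s\mapsto b_\w(s,\hat y(s))$. Since $\hat y$ is continuous, every common Scorza-Dragoni point of $\hat f$ and $f(\cdot,\cdot,\w)$, as defined in \cite[Definition 1.4]{PR}, is such a point. Hence each extended variational cone of \cite{PR} is generated by finitely many needle vectors. One covector serves for all these cones.

\begin{cor}[\textsc{Geometric principle}]\label{geom}
Assume {\rm(SH)}, let $\V$ be $J$-abundant in $\W$, and let $(\hat y,\hat w)$ have a $J$-gap. Then there is a non-zero $\xi\in T^*_{\hat y(S)}\M$ such that $\xi\cdot c_1\le0\le\xi\cdot c_2$ for all $c_1$ in the convex cone generated by the needle vectors and all $c_2\in C$.
\end{cor}

Let $h$ be differentiable at $\hat y(S)$. The process is an \emph{$h$-extremal} if there is a pair $(\lambda,\lambda_c)\ne0$, with $\lambda_c\in\{0,1\}$, satisfying (i), (ii) and $\lambda(S)\in-\lambda_c\nabla h(\hat y(S))-C^\perp$. It is \emph{normal} if all such pairs have $\lambda_c=1$.

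\begin{cor}[\textsc{A sufficient condition for no gap}]\label{nogap}
Assume {\rm(SH)} and let $\V$ be $J$-abundant in $\W$. If $(\hat y,\hat w)$ is a normal $h$-extremal for some $C$, then \eqref{ineq} fails for every $r>0$. If in addition $(\hat y,\hat w)$ solves $(P)_\W$, then $(P)_\V$ and $(P)_\W$ have the same infimum.
\end{cor}

\section{Proofs of the main results}

\subsection{Proof of the no-gap criterion (Theorem \ref{main})}

Take the chart, the representation $C=L\cdot K$ and the maps $q_\delta$ of Definition \ref{qdq}, with $z=\hat y(S)$. We claim that some unit covector $\xi$ satisfies
\begin{equation}\label{star}
\xi\cdot\big(\Delta(w)-L\cdot x\big)\le0\qquad\forall(w,x)\in\W\times K.
\end{equation}

Suppose not. Then the open sets $\{\xi:\ \xi\cdot(\Delta(w)-L\cdot x)>0\}$ cover the unit sphere. Choose a finite subcover, given by vectors $p_i=\Delta(w_i)-L\cdot x_i$, $i=1,\dots,N$. For $\xi\in B_1$ set
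\[
\gamma^i(\xi):=\kappa\,(\xi\cdot p_i)^+,\qquad x(\xi):=\sum_i\gamma^i(\xi)\,x_i\in K,
\]
with $\kappa>0$ so small that $\gamma(\xi)\in\Gamma_N$ and $|x(\xi)|\le1$ for all $\xi\in B_1$. By the choice of the $p_i$,
\[
\mu:=\min_{|\xi|=1}\ \xi\cdot\sum_i\gamma^i(\xi)\,p_i
=\kappa\min_{|\xi|=1}\sum_i\big((\xi\cdot p_i)^+\big)^2>0.
\]

For $0<\delta\le1$, let $\theta_\delta$ be the map given by abundance for $\hat w,w_1,\dots,w_N$ and $\eta=\delta^2$. Put $v_{\delta,\xi}:=\theta_\delta(\delta\gamma(\xi))\in\V$. By Lemma \ref{var}, as $\delta\to0$,
\begin{equation}\label{close}
d_J\big(y[v_{\delta,\xi}],\hat y\big)=O(\delta)\qquad\text{uniformly in }\xi\in B_1.
\end{equation}
Since $S\in J$, for small $\delta$ the end-points lie in the chart, and
\[
\Phi_\delta(\xi):=y[v_{\delta,\xi}](S)-q_\delta\big(\delta x(\xi)\big)
\]
defines a continuous map $B_1\to\R^n$. Lemma \ref{var}, the choice $\eta=\delta^2$ and \eqref{q} give
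\[
\Phi_\delta(\xi)=\delta\sum_i\gamma^i(\xi)\,p_i+o(\delta)\qquad\text{uniformly in }\xi\in B_1.
\]
So $\xi\cdot\Phi_\delta(\xi)\ge\mu\delta/2$ on the unit sphere for all small $\delta$, and $\Phi_\delta$ has a zero $\xi_\delta$ by Lemma \ref{acute}. As $q_\delta$ takes values in $\T$, the original control $v_{\delta,\xi_\delta}$ is feasible. In view of \eqref{close}, this contradicts the $J$-gap. The claim is proved.

Let $\xi$ be a unit covector satisfying \eqref{star}, and put $\lambda:=\lambda_\xi$. Then (i) and (iv) hold, and \eqref{star} with $w=\hat w$ gives (iii). Given $w\in\W$, let $\tilde w\in\W$ be equal to $w$ where $\lambda(s)\cdot b_w(s,\hat y(s))>0$ and to $\hat w$ elsewhere. By \eqref{dual}, and by \eqref{star} with $x=0$,
\[
\int_0^S\big(\lambda(s)\cdot b_w(s,\hat y(s))\big)^+ds=\xi\cdot\Delta(\tilde w)\le0,
\]
which is (ii).

Finally, \eqref{max} always implies (ii). If $\FW$ is separable, apply (ii) to the constants in a countable dense set. The continuity of $f$ in $\w$ then gives \eqref{max}. \qed

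\subsection{Proof of Corollaries \ref{geom} and \ref{nogap}}

For Corollary \ref{geom}, take $\lambda$ from Theorem \ref{main} and put $\xi:=\lambda(S)$. Then $\lambda=\lambda_\xi$, so $\xi\neq0$, and $\xi$ is non-negative on $C$ by (iii). By (ii), $\lambda(s)\cdot b_\w(s,\hat y(s))\le0$ a.e. Since $\lambda$ is continuous, averaging over intervals that shrink to a one-sided Lebesgue point $t$ gives
\[
\xi\cdot M(S,t)\cdot b_\w(t,\hat y(t))=\lambda(t)\cdot b_\w(t,\hat y(t))\le0.
\]

For Corollary \ref{nogap}, if \eqref{ineq} held for some $r$, there would be a $J$-gap. Theorem \ref{main} would then provide a pair $(\lambda,0)$, against normality. Hence $\inf(P)_\V\le h(\hat y(S))$, and the last assertion follows from $\V\subset\W$. \qed

\appendix
\section{Appendix}

The two examples below play no part in the proof. They justify the two specifications made in the statement. In both, $\M=\R^2$, $S=1$, $\bar y=0$, and (SH) holds. In both, no original trajectory ends at $\hat y(1)$, as \cite[Definition 3.2]{PR} also requires. Given $\eta>0$, we write $\eta':=\min\{\eta/2,1\}$.

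\subsection{An example on why the two distances must agree}\label{ex1}

Let $\FW=[0,1]\times[-1,1]$, $f(s,y,\w)=\w$ and $\T=C=\R^2$. Let $\V$ consist of the controls
\[
v_{a,b}(s):=\begin{cases}(a,1),& s<(1+b)/2,\\ (a,-1),& s\ge(1+b)/2,\end{cases}
\qquad 0<a\le1,\quad |b|\le1.
\]
Then $y[v_{a,b}](1)=(a,b)$. The end-point $(a(\gamma),b(\gamma))$ of \eqref{mix} is affine in $\gamma$ and lies in $\FW$. The map $\theta(\gamma):=v_{\max\{a(\gamma),\eta'\},\,b(\gamma)}$ reproduces it with an error less than $\eta$. This map is continuous in $L^1$, hence also for the uniform distance between trajectories. So $\V$ is abundant in the sense of \cite[Definition 4.1]{PR}.

Take $\hat w\equiv0$, so that $\hat y\equiv0$. The second component of $y[v_{a,b}]$ has uniform norm $\max\{(1+b)/2,|b|\}\ge1/3$. Thus $(\hat y,\hat w)$ has a $[0,1]$-gap. But $C^\perp=\{0\}$, so the conclusions of Theorem \ref{main} and Corollary \ref{geom} both fail.

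\subsection{An example on why a common null set needs separability}\label{ex2}

Let $D$ be the set $[0,1]$ with the discrete metric, and let $\FW=D\times[0,1]$. Put $f(s,y,(t,u)):=(\chi_{\{t\}}(s),u)$, where $\chi$ denotes an indicator function. Off a null set, the $D$-component of a control takes countably many values. Hence the first component of every solution of $(E)$ or \eqref{mix} vanishes.

Let $\V$ consist of the controls $(0,u(\cdot))$ with $\int_0^1u\,ds>0$. This family is $[0,1]$-abundant: take $\theta(\gamma):=(0,\max\{u_\gamma,\eta'\})$, where $u_\gamma$ is the second component of the right-hand side of \eqref{mix}. Let $\T=C$ be the diagonal of $\R^2$ and let $\hat w\equiv(0,0)$. No original control is feasible, so there is a $[0,1]$-gap.

Conditions (i), (iii) and (iv) force $\lambda\equiv(\alpha,-\alpha)$ with $\alpha\ne0$. At each $s>0$, the control values $\hat w(s)$, $(s,0)$ and $(0,1)$ give $\lambda\cdot f=0$, $\alpha$ and $-\alpha$, respectively. So \eqref{max} fails for every such $\lambda$, although (ii) holds when $\alpha>0$.

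\end{document}
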